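# Stochastic Steiner Trees from Few Samples: A Barrier at 16/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gupta and Pál for unrooted stochastic Steiner tree achieves a constant ratio from ⌊σ⌋ samples of the demand, where σ is the inflation factor. We ask how small the constant can become when the number of samples is not allowed to grow with the graph.

We show that it cannot drop below 16/7 − O(1/σ), even with unlimited computation and groups of two terminals. For groups of bounded size, both the constant and the sample size are tight, in the following senses. A sample of size independent of the graph comes within 16/7 + ε of the best solution in which each group uses at most one first-stage component. Hence 16/7 is the exact threshold on such instances when some optimal first stage is connected, as in the single-sink case. For fixed σ, ε and group size, O(log n) samples give a (1+ε)-approximation on every unrooted instance with n vertices, while Ω(log n) are needed to pass the barrier.

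## 1 Introduction

A planner who builds a network ahead of demand usually knows that demand only through past observations. The number of observations then limits the quality of the plan, just as running time does.

We study this limit for the *unrooted stochastic Steiner tree* problem of Gupta and Pál [1]. The input is a connected graph G = (V, E) on n vertices, edge costs c_e ≥ 0, an inflation factor σ > 1, and an oracle that samples from an unknown distribution π on nonempty groups g ⊆ V.

- In the first stage, the algorithm draws samples and buys a set F of edges.
- In the second stage, a fresh group g arrives, and the edges still needed to connect it are bought at σ times their cost.

Let aug(F, g) be the least cost of an edge set that, together with F, connects g. The objective is

$$Z(F)=c(F)+\sigma\,\mathbf E_{g\sim\pi}[\mathrm{aug}(F,g)],\qquad \mathrm{OPT}=\min_F Z(F). \tag{1.1}$$

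Gupta and Pál obtain ratio 12.6 by building a Steiner forest on ⌊σ⌋ samples. Fleischer et al. [3] obtain ratio 6 from the same number. One could hope to go much further with better forests, better cost shares, or σ¹⁰⁰ samples.

**Our results.** Our main theorem limits all of these improvements at once. It needs no complexity assumption.

**Theorem 1.** *Let σ ≥ 2, q = ⌊σ/2⌋, 0 < ε < 1 and m ≥ 1. There is a graph on at most 2σ(16σ/ε)^{m+1} vertices with the following property. For every randomized algorithm that draws at most m samples, there is a distribution on pairs, all sharing one vertex, for which the output F satisfies*

$$Z(F)\ \ge\ (1-\varepsilon)\,\frac{16q}{q+3\sigma+4}\,\mathrm{OPT}$$

*with probability at least 1 − ε. The fraction is 16/7 − O(1/σ).*

To state the matching upper bound, let Z₁(F) be the objective when each group may use only one component of F for free. That is, replace aug(F, g) in (1.1) by min_K aug(K, g), where K ranges over the components of (V, F). Put OPT₁ = min_F Z₁(F). This benchmark allows many components and has no root.

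**Theorem 2.** *If all groups have at most k terminals, then O(kσ³ε⁻² log(2kσ/ε)) samples suffice to find F with* **E** *Z(F) ≤ (16/7 + ε) OPT₁.*

**Theorem 3.** *If all groups have at most k terminals, then O(kσ³ε⁻⁴ log n) samples suffice to find F with* **E** *Z(F) ≤ (1 + ε) OPT.*

Both algorithms take polynomial time for fixed σ, k and ε. Fix k ≥ 2, a ratio 1 < ρ < 16/7, and a sufficiently large σ. By Theorems 1 and 3, the sample complexity of ρ-approximation for the unrooted problem is Θ(log n).

**A note on the benchmark.** We have OPT₁ = OPT whenever some optimal first stage is connected. This holds for *single-sink* instances, where every group is a pair containing a fixed vertex r [13]. Indeed, route all groups along a shortest-path tree to r, computed with an optimal F at zero cost. It is then best to buy the tree edges used with probability at least 1/σ, and these form a subtree at r.

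The instances of Theorem 1 are single-sink. So for bounded groups, 16/7 is the infimum of the ratios attainable for all σ from graph-independent samples, in two settings: against OPT₁ on all instances, and against OPT on instances with a connected optimum. We do not prove that 16/7 is attainable against OPT on all unrooted instances. There, Theorem 1 and [3] place the threshold between 16/7 and 6.

**Related work.** Boosted sampling is due to Gupta, Pál, Ravi and Sinha [2], and Gupta and Kumar [4] extended it to stochastic Steiner forest. The closest lower bound is that of Fleischer et al. [3], who show that the standard primal-dual forest is no better than 8/3-strict. That limits one analysis of one subroutine, whereas Theorem 1 bounds the cost of every algorithm with few samples. Single-sink rent-or-buy is hard to approximate within 1.278 under a complexity assumption [7]. Shmoys and Swamy [5] show that sample sizes in two-stage problems must grow with σ. We know of no earlier bound above 2 that applies to all algorithms with graph-independent sample size.

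The sample average bound of Charikar, Chekuri and Pál [6] gives ratio 1 + ε from a number of samples polynomial in n. Our Lemma 2 combines their argument with sample compression, which Ben-David [9] used for clustering. In clustering, restricting centers to sample points loses a familiar factor of 2 (see [8]). Our construction builds on that effect by hiding two levels of Steiner vertices.

Gathering demand along a tree at randomly chosen clients comes from rent-or-buy and buy-at-bulk design [10, 11]. We also use standard pairwise dependent rounding [12]. The ingredient we add is a random flow that evens out the congestion on the inner edges of the tree.

We prove Theorem 1 in Section 3 and Theorem 2 in Sections 4 and 5. Theorem 3 is proved in Section 4 and Appendix A.

## 2 Notation and preliminaries

We write d for distance in G, x(U) for the sum of x_j over j ∈ U, and a⁺ for max(a, 0). Throughout, 0 < ε < 1. The *mass* of a set of groups is σ times its probability. Given samples g₁, …, g_m, we write Ẑ and Ẑ₁ for the objectives under the uniform distribution on the samples. Since aug(∅, g) ≤ c(F) + aug(F, g) for every F,

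$$Z(\emptyset)\le\sigma\,\mathrm{OPT}. \tag{2.2}$$

For a list D of vertex pairs, SF(D) is a minimum-cost forest connecting each pair, with ties broken in a fixed way. For bounded |D| and |g|, both SF(D) and aug(F, g) can be computed in polynomial time [14].

If a random variable Y has mean z and takes values in an interval of length b > 0, then

$$\mathbf E\,Y^+\le \frac{(z+b)^2}{4b}. \tag{2.3}$$

To check this, let the interval be [a − b, a]. If a ≤ 0 or a ≥ b, the left side is 0 or z. Otherwise Y⁺ ≤ (a/b)(Y − a + b), and a(z + b − a) ≤ (z + b)²/4.

## 3 The Lower Bound

Choose a prime p between 8σ/ε and 16σ/ε. The graph has the following vertices:

- a vertex r;
- a *center* a for each point a ∈ 𝔽_p^{m+1};
- a *hub* (a, i) for each center a and each *type* i ∈ {1, …, q};
- a *terminal* (H, i) for each affine hyperplane H of 𝔽_p^{m+1} and each type i.

Each center a *owns* three kinds of edges:

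- an edge of cost 4 from r to a;
- an edge of cost 1 from a to each hub (a, i);
- an edge of cost 3 from (a, i) to (H, i), whenever a ∈ H.

There are no other edges. There are at most 2(p^{m+1} − 1) hyperplanes, so n ≤ 2σp^{m+1}.

The distribution π_a picks a uniform type i and an independent uniform hyperplane H through a, and outputs {r, (H, i)}. Buying the edges incident with a leaves one edge of cost 3 for the second stage. Hence

$$\mathrm{OPT}\le 4+q+3\sigma. \tag{3.4}$$

For an edge set F, let C(F) be the set of centers that own an edge of F. Let w_i be the cost of the edges of F incident with hubs of type i.

**Lemma 1.** *If H contains no point of C(F), then w_i + 2 aug(F, {r, (H, i)}) ≥ 16.*

*Proof.* Take a simple path from (H, i) to r that is cheapest when F is free. It first enters a hub (a, i) with a ∈ H. Until it reaches r or another terminal, it uses only edges owned by a, and none of these is in F.

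If this initial segment ends at r, or at a terminal of another type, it costs 8 and we are done. Otherwise it costs 6 and ends at a terminal of type i. The next two edges are then incident with a hub of type i, and together they cost at least 4. Each of them contributes either to w_i or to aug. So the sum is at least 12 + 4. ∎

*Proof (Theorem 1).* Choose a uniformly and run the algorithm on π_a. We may give it exactly m samples. Every point lies on equally many hyperplanes. So, conditioned on the samples and the algorithm's coins, a is uniform on the intersection of the sampled hyperplanes. This intersection has at least p points.

If c(F) ≥ 16q, then Z(F) ≥ 16q. Otherwise |C(F)| < 16q ≤ εp, so a ∉ C(F) with conditional probability at least 1 − ε. Suppose this happens. A random hyperplane through a contains any other given point with probability less than 1/p, so it avoids C(F) with probability at least 1 − ε. As σ/q ≥ 2, Lemma 1 gives

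$$Z(F)\ \ge\ \sum_{i=1}^q\Big(w_i+2\,\mathbf E_H\,\mathrm{aug}(F,\{r,(H,i)\})\Big)\ \ge\ (1-\varepsilon)\,16q .$$

By averaging, this bound holds with probability at least 1 − ε for some fixed a. Now apply (3.4). ∎

## 4 The Algorithm and its Candidates

Both upper bounds use the following procedure. A *rule* reads the samples at certain fixed indices and outputs an edge set.

```
1: Draw samples g_1, ..., g_m.
2: Apply each rule of a fixed family to obtain a candidate first stage.
3: Buy a candidate of least empirical cost Ẑ.
```

**Fig. 4.1.** Algorithm Sample-and-Select

**Lemma 2.** *Suppose there are R rules, each reading at most b samples, and m ≥ max{2σ(b+1)/ε, 2σ²ε⁻² ln(σR/ε)}. Then the selected candidate F̂ satisfies*

$$\mathbf E\,Z(\hat F)\le(1+\varepsilon)\,\mathbf E\,\hat Z(\hat F)+\varepsilon\,\mathrm{OPT}.$$

*Proof.* The *saving* σ(aug(∅, g) − aug(F, g)) lies in [0, σc(F)]. Let s(F) be its mean and ŝ(F) its empirical mean. Let B be the event that some candidate has ŝ(F) > s(F) + εc(F).

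Fix an index i and a rule. Condition on g_i and on the samples that the rule reads, which fixes its output F. These samples contribute at most εc(F)/2 to ŝ(F). By Hoeffding's inequality, the others contribute more than s(F) + εc(F)/2 with probability at most exp(−mε²/(2σ²)). A union bound gives Pr[B | g_i] ≤ ε/σ for every i. By (2.2), it follows that **E**[1_B Ẑ(∅)] ≤ ε OPT.

We always have ŝ(F̂) ≤ Ẑ(∅) and c(F̂) ≤ Ẑ(F̂). Therefore

$$\begin{aligned}Z(\hat F)-\hat Z(\hat F)&=Z(\emptyset)-\hat Z(\emptyset)+\hat s(\hat F)-s(\hat F)\\&\le Z(\emptyset)-\hat Z(\emptyset)+\varepsilon\hat Z(\hat F)+\mathbf 1_B\,\hat Z(\emptyset).\end{aligned}$$

Taking expectations proves the lemma. ∎

It remains to find small families that contain good candidates.

**Lemma 3.** *Let g₁, …, g_m be groups of size at most k, with m ≥ σ. For every forest F there is a list D of at most σk pairs of terminals from these groups such that Ẑ(SF(D)) ≤ (16/7) Ẑ₁(F).*

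**Lemma 4.** *If all groups have size at most k, there is a list D of at most 4kσ/ε² vertex pairs with Z(SF(D)) ≤ (1 + ε)(1 + 9ε) OPT.*

*Proof (Theorems 2 and 3).* For Theorem 2, put ℓ = ⌊σk⌋. A rule names ℓ pairs of terminals and outputs their forest SF. Each terminal is named by a sample index and a position in that sample, where short groups are padded by repetition and degenerate pairs are allowed. Thus R ≤ (mk)^{2ℓ} and b ≤ 2ℓ. Apply Lemma 3 to a fixed forest attaining OPT₁. This gives **E** Ẑ(F̂) ≤ (16/7) OPT₁.

For Theorem 3, take one rule for each list of ⌊4kσ/ε²⌋ vertex pairs. Then b = 0 and ln R = O(kσε⁻² log n). Lemma 4 gives **E** Ẑ(F̂) ≤ (1 + O(ε)) OPT.

In both cases, apply Lemma 2 and rescale ε, using OPT ≤ OPT₁. ∎

## 5 Proving the factor 16/7

To prove Lemma 3, we replace each tree of F by a tree that is entered only at a few sampled terminals, called *gates*. The choice of gates will not depend on the edge costs.

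**Theorem 4.** *Let J be a set of clients placed at vertices of a tree, with weights 0 < x_j ≤ 2/7 of total X ≥ 1. There are a random set A ⊆ J of at most 2X gates and random loads L_j ≥ 0, supported on A and of total X, such that*

$$\Pr[j\in A]\le x_j\quad\text{and}\quad\mathbf E L_j=x_j\qquad\text{for all }j\in J.$$

*Moreover, for each edge e, if U is the set of clients on one side of e, then*

$$\mathrm{use}(e):=\Pr[A\text{ meets both sides of }e]+\tfrac72\,\mathbf E\,|x(U)-L(U)|\ \le\ \tfrac{16}{7}. \tag{5.5}$$

We first show that this theorem suffices.

*Proof (Lemma 3).* For each sample g_i, take its best component K of F and an inclusion-minimal cheapest augmenting set E_i. In G/K, this set forms a tree whose leaves are images of terminals. If the tree avoids the contracted node, then E_i connects g_i on its own.

Otherwise split the tree into branches at that node. Each branch j has exactly one vertex p_j in K, contains a terminal t_j, and has cost h_j ≥ d(p_j, t_j). Treat each terminal of g_i in K as a further branch of cost zero. The sample has at most k branches, and connecting their vertices p_j completes E_i to a solution for g_i.

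Make each branch a client of K, placed at p_j, with mass μ_j = σ/m and weight x_j = 2μ_j/7. Fix a component K, and let X be the total weight of its clients.

If X < 1, we buy nothing for K and send each client to a weighted centroid of K in the second stage. Each edge carries at most half of the total mass 7X/2, so this costs at most (7/4)c(K).

If X ≥ 1, apply Theorem 4 and let P = {t_j : j ∈ A}. The set P is connected by the edges of K with gates on both sides, together with the branches of the gates. The weights x can be transported to the loads L by sending |x(U) − L(U)| across each edge. Let U_e denote one side of e. Continuing from each gate's vertex p_j to t_j gives

$$\sum_j\mu_j\,d(p_j,P)\le\frac72\Big(\sum_{e\in K}c_e\,|x(U_e)-L(U_e)|+\sum_jL_jh_j\Big).$$

So connecting P in the first stage, and each p_j to P in the second, has expected cost at most

$$\sum_{e\in K}c_e\,\mathrm{use}(e)+\frac92\sum_jx_jh_j\ \le\ \frac{16}7c(K)+\frac97\sum_j\mu_jh_j .$$

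Fix an outcome that meets this bound, for every K. Adding the second-stage cost (σ/m)Σ_i c(E_i) gives a total of at most (16/7)Ẑ₁(F).

The sets P have total size at most (4/7)σk. Let D consist of a spanning set of pairs for each of them. Our second stage uses only the fact that each P is connected, so the bound also holds for SF(D). ∎

### 5.1 Choosing the gates

We turn to Theorem 4. An edge with no client on one side has use zero, and we delete it. By adding edges and suppressing vertices of degree two, we may assume that the clients are exactly the leaves and that all other vertices have degree three. This preserves every bipartition of J that we need to consider.

We pick a random scale τ with **E**τ = 1 and work with the scaled weights τx_j. We construct *scaled loads* Λ_j of total τX, and then set L_j = Λ_j/τ. For an edge e, let U be a side of smaller weight, and put u = x(U) and v = τu.

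**The case X ≤ 2.** Choose τ so that τX ∈ {1, 2}. Arrange the clients as arcs of length τx_j on a circle, in the leaf order of a planar drawing of the tree. Place τX points on the circle at unit spacing, with a uniform rotation. Each point makes the client it hits a gate and gives it one unit of scaled load. The claims about individual clients and about |A| are immediate.

The side U is an arc of length v ≤ 1. It is hit once with probability v, and otherwise not at all. Thus **E**[|v − Λ(U)| given τ] = 2v(1 − v), and

$$\mathrm{use}(e)\le\mathbf E\,[\tau u+7u(1-\tau u)]=8u-7u^2=\tfrac{16}7-7\big(u-\tfrac47\big)^2. \tag{5.6}$$

This finishes the case. The worst value u = 4/7 corresponds to mass 2, which is the mass of one type in Section 3 when σ is even.

**The case X > 2.** Let τX be one of the two multiples of 1/3 nearest to X, with probabilities that give mean X. Then τX ≥ 2 and τ ∈ [6/7, 7/6], and the two values of τ differ by at most 1/6. Condition on τ. For the rest of this subsection, weights are scaled.

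Call an edge *heavy* if both of its sides weigh at least 1. Any other edge has exactly one *light* side, of weight less than 1. An edge on the path between two heavy edges is heavy, so the heavy edges form a subtree, which we call the *core*. If there is no heavy edge, orient each edge away from its light side and let the core be a sink of this orientation.

No leaf is in the core. Each edge leaving the core cuts off a light set of clients, called a *block*, and the blocks partition J.

**Step 1: Anchors.** Give each block S a value y_S, initially its weight. A *pivot* takes two values a, b < 1 with a + b ≥ 1. With probability (1 − b)/(2 − a − b) it replaces them by (1, a + b − 1), and otherwise by (a + b − 1, 1). This preserves their sum and both expectations.

If the core has an edge, each of its leaves carries two blocks of total weight at least 1. We pivot on each such pair. If the core is a single vertex, it carries three blocks of total weight at least 2. We pivot on two of them, and then on the two values that are still below 1.

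Blocks of value 1 are *anchors*, and the other blocks are *ordinary*. Let 𝒞 be the core with each anchor attached as a leaf. The leaves of 𝒞 are exactly the anchors. Each vertex of degree two in 𝒞 carries one ordinary block, and the vertices of degree three carry none. On each side of a heavy edge, the values still sum to the weight of that side. Root 𝒞 at an anchor.

**Step 2: Rounding to thirds.** List the ordinary blocks in preorder, and let Y_i be the sum of the first i values. For ω uniform in [0, 1), give the i-th block the value

$$y'=\tfrac13\big(\lfloor3Y_i+\omega\rfloor-\lfloor3Y_{i-1}+\omega\rfloor\big)\in\{0,\tfrac13,\tfrac23,1\}.$$

Anchors keep y′ = 1. Expectations are preserved. So is the total, because it is a multiple of 1/3.

For an edge f of 𝒞, let δ_f be the sum of y_S − y′_S over the blocks below f. The ordinary blocks among these are consecutive in the list. Hence δ_f has mean zero and takes at most two values, which are 1/3 apart. It follows that

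$$|\delta_f|\le\tfrac13,\qquad \mathbf E|\delta_f|\le\tfrac16. \tag{5.7}$$

**Step 3: A random flow.** Let Ω = {−1/3, 0, 1/3}. We give each edge f of 𝒞 an upward flow W_f ∈ Ω, working from the root down. The flow on the edge at the root is uniform in Ω. Consider a vertex with upper edge f.

- If it has degree three, assign the two elements of Ω ∖ {−W_f} to its lower edges, in random order. They sum to W_f.
- If it has degree two, let S be its block and f′ its lower edge. There is a unique Λ_S ∈ {0, 1} for which W_{f′} := W_f − y′_S + Λ_S lies in Ω. This is the scaled load of S.

Both operations preserve uniformity, the second because it is a cyclic shift of Ω. So *every W_f is uniform, conditioned on Steps 1 and 2*. Under the same conditioning, an ordinary block has Λ_S = 1 with probability y′_S.

An anchor with edge f receives scaled load 1 − W_f, except that the root receives 1 + W_f. By induction from the leaves,

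$$W_f=\sum_{S\text{ below }f}(y'_S-\Lambda_S). \tag{5.8}$$

At the root edge, this shows that the scaled loads sum to τX.

**Step 4: Gates.** Each block of positive scaled load independently picks one of its clients, with probability proportional to weight. That client becomes a gate and receives the block's scaled load.

A block S has positive scaled load with probability **E** y_S = τx(S), and this is also its expected scaled load. Hence Pr[j ∈ A | τ] = τx_j and **E**[L_j | τ] = x_j. Every gate has scaled load at least 2/3, so |A| ≤ (3/2)τX ≤ 2X. Only (5.5) remains.

### 5.2 Adding up the uses

Write use_τ(e) for the quantity in (5.5) conditioned on τ.

Suppose v ≥ 1, so that e is heavy. By (5.8), the scaled weight below e minus the scaled load below e is W_e + δ_e. Since W_e is uniform given δ_e, (5.7) yields

$$\mathbf E|W_e+\delta_e|=\tfrac29+\tfrac13\mathbf E|\delta_e|\le\tfrac5{18}.$$

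Thus

$$\mathrm{use}_\tau(e)\le1+\frac{35}{36\tau}\qquad(v\ge1). \tag{5.9}$$

Suppose v < 1, so that U lies inside a block. Then U contains a gate with probability v. Given this event, the gate's scaled load is a mixture of the constant 1 and the uniform distribution on {2/3, 1, 4/3}. Its expected distance from v is therefore at most 1 − v + (2/3)(v − 2/3)⁺. Without a gate, the discrepancy is v. Since v/τ = u, we get

$$\mathrm{use}_\tau(e)\le v+7u(1-v)+\tfrac73\,u\,(v-\tfrac23)^+\qquad(v<1). \tag{5.10}$$

Now average over τ. The variable v has mean u and lies in an interval of length u/6. There are three ranges of u.

*If u < 6/7,* then v < 1 always. By (2.3),

$$\tfrac73\,u\;\mathbf E(v-\tfrac23)^+\le\tfrac72\big(\tfrac76u-\tfrac23\big)^2=\tfrac{343}{72}\big(u-\tfrac47\big)^2 .$$

The other terms of (5.10) average to the right side of (5.6). As 343/72 < 7, we get use(e) ≤ 16/7.

*If u ≥ 7/6,* then v ≥ 1 always, and (5.9) gives use(e) ≤ 1 + 245/216 < 16/7.

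*If 6/7 ≤ u < 7/6,* then v > 2/3 always. When v < 1, the bound (5.10) equals v + (35/36)u + (14/3)u(23/24 − v). When v ≥ 1, we have 1/τ ≤ u in (5.9). In either case,

$$\mathrm{use}_\tau(e)\le1+\tfrac{35}{36}u+\tfrac{14}3\,u\,\big(\tfrac{23}{24}-v\big)^+ .$$

Applying (2.3) gives

$$\mathrm{use}(e)\le1+\tfrac{35}{36}u+7\big(\tfrac{23}{24}-\tfrac56u\big)^2 .$$

The right side is convex in u. It is below 2.26 at u = 6/7 and below 2.14 at u = 7/6, so it is below 16/7 throughout the range. This proves Theorem 4. ∎

## A Additional Proofs

We use the fractional form of the Tutte–Nash-Williams theorem [15]. Suppose a multigraph has nonnegative edge weights, and every partition of its vertices into r parts is crossed by weight at least r − 1. Then the weights dominate a convex combination of spanning trees.

*Proof (Lemma 4).* Let F be an optimal forest. In this proof, components have at least one edge. For each group g, fix an optimal augmentation that forms a tree T_g in G/F whose leaves are images of terminals. Say that g *meets* the components that are nodes of T_g.

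**Removing rarely used components.** Delete every component that is met by mass less than 1 + ε. In each T_g, expand a deleted component into the minimal subtree needed to keep g connected. This raises the cost by at most εc(F), and each surviving component is met by the same groups as before.

**Merging components.** Cut T_g at the images of terminals and at the nodes of degree at least three. This gives at most 2k paths, where a one-node tree counts as one path. A *link* is a stretch of one of these paths between two consecutive components. Its inner nodes have degree two and are not terminals, so g no longer needs it once its ends are joined in the first stage. Give each link of g the weight σπ(g).

Start with each component as a *cluster*. Suppose some set 𝒮 of at least two clusters has links of total weight at least |𝒮| − 1 between its members. Take an inclusion-minimal such set. In a partition of 𝒮 into r ≥ 2 parts, each part 𝒫 spans weight at most |𝒫| − 1, so weight at least r − 1 crosses the partition.

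By the theorem above, some spanning tree of links on 𝒮 costs no more than the expected second-stage cost of all links between members of 𝒮. Buy this tree, remove all those links from the second stage, and merge 𝒮 into one cluster. The total cost does not rise. Repeat while possible.

We end with N connected clusters, and the remaining links have total weight at most N. Let B be the sum of the clusters' costs. Then B plus the second-stage cost is at most (1 + ε) OPT.

If g has ℓ_g remaining links, it meets at most 2k + ℓ_g clusters. Each cluster is met by mass at least 1 + ε. Hence (1 + ε)N ≤ 2kσ + N, that is, N ≤ 2kσ/ε.

**Passing to a net.** A *contact* of g is a vertex of a surviving component that is either a terminal of g or an endpoint of one of its remaining second-stage edges. There are at most k contacts of the first kind. Those of the second kind number at most two per path and two per remaining link. So σ times the expected number of contacts is at most 5kσ + 2N ≤ 9kσ/ε. To serve g, it suffices to buy its remaining edges and, for each cluster, to connect its contacts in that cluster.

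Put η = ε²/(kσ). In each cluster, choose a maximal set of vertices at pairwise distance greater than ηB, and call it a *net*. A cluster has a closed spanning walk of at most twice its cost. So the nets have total size at most N + 2/η ≤ 4kσ/ε².

Let D consist of a spanning set of pairs for each net. Then c(SF(D)) ≤ B. Each contact is within ηB of its cluster's net, so joining all contacts to their nets adds at most (9kσ/ε)ηB = 9εB to the second-stage cost. The total is at most (1 + ε)(1 + 9ε) OPT. ∎
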